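# Horizon effects under bounded Capital-at-Risk in markets with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how downside risk, and the constant portfolio that maximizes expected wealth under a Capital-at-Risk bound, can depend on the time horizon. The setting is a Black-Scholes market with one stock and finitely many jump sizes, a fixed level $\alpha<1/2$, and a compact interval of positive horizons. With suitable downward jumps, any one of the quantile, the expected shortfall and the semi-standard deviation of the pure stock portfolio approximates any prescribed positive continuous function of the horizon. For sufficiently small risk bounds, so does the optimal portfolio for the quantile.

The optimal portfolio for the expected shortfall is restricted: if the bound is a fixed fraction of the bond value, its product with the horizon never decreases. For sufficiently small bounds this is the only restriction, up to a factor 8 in size and in time. Explicit estimates show that, with downward jumps, the smallness of the bound cannot be dropped.

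**Keywords:** Capital-at-Risk, expected shortfall, time horizon, portfolio optimization, jump diffusion, stable process.

## 1 Introduction

Emmer, Klüppelberg and Korn [6, 7] maximize expected terminal wealth over constant portfolios subject to a bound on the Capital-at-Risk (CaR). Many of their findings concern the horizon $T$. In the Black-Scholes market there is a single critical horizon beyond which stocks reduce risk [6, Proposition 2.6], and in their examples the CaR of the stock rises and then falls. For the model with jumps they obtain horizon curves numerically.

We determine how much of this picture extends to their jump model. Fix a level $\alpha\in(0,1/2)$ and a compact interval of positive horizons.

1. For the pure stock portfolio no shape restriction survives. Each of the three risk measures of [6], taken separately, can approximate any positive continuous curve and match it exactly at finitely many horizons (Theorem 3.3).
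2. For sufficiently small CaR bounds, the optimal portfolio for the quantile can approximate any nonnegative continuous curve (Theorem 3.5).
3. If the bound is a fixed fraction of the bond value, the optimal portfolio $\pi_1$ for the expected shortfall has $T\pi_1(T)$ nondecreasing (Proposition 3.6). Conversely, for every positive nondecreasing $v$ there is a market with $v(T)\le T\pi_1(T)\le 8v(8T)$ for all sufficiently small bounds (Theorem 3.7).

All our examples have only downward jumps. Their parameters, and the meaning of "sufficiently small", depend on the target curve. They mark the limits of general theorems and are not meant as calibrated models.

The closest portfolio results we know are those of Emmer and Klüppelberg [5], who approximate the quantile problem in exponential Lévy markets, and of Dmitrašinović-Vidović et al. [3], who treat the shortfall problem in Black-Scholes markets with time-dependent coefficients. Daníelsson and Zigrand [2] show that jumps bias the square-root-of-time rule for quantiles. Theorem 3.3 shows that no other rule can replace it throughout the jump model. Irregular dependence of sums on the number of summands is known from Doeblin's universal laws [4], along sparse subsequences and after renormalization, and from nontransitive dice [1]. We know of no earlier result that prescribes a quantile, at a fixed level, over a whole interval of times.

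## 2 The Black-Scholes market

Throughout, $\alpha\in(0,1/2)$ and $I=[T_0,T_1]\subset(0,\infty)$ are fixed. There is a bond with interest rate $r$ and one stock with appreciation rate $b>r$ and volatility $\sigma>0$. An investor with capital $x$ keeps the fraction $\pi\ge0$ in the stock. We write $X^\pi(T)$ for the terminal wealth divided by $xe^{rT}$. Without jumps,
$$X^\pi(T)=\exp\{(\pi(b-r)-\pi^2\sigma^2/2)T+\pi\sigma W(T)\},$$
where $W$ is a standard Brownian motion, and every $\pi\ge0$ is admissible. Let $q_a(V)$ denote the lower $a$-quantile of a random variable $V$.

**Definition 2.1 (Risk measures)** For $X>0$ set
$$\rho_0(X)=q_\alpha(X),\qquad \rho_k(X)=\Big(\frac1\alpha\int_0^\alpha q_a(X)^k\,da\Big)^{1/k},\quad k=1,2,$$
and write $\rho_k(\pi,T)=\rho_k(X^\pi(T))$. These are the discounted *quantile*, *expected shortfall* and *semi-standard deviation* of [6]. The corresponding CaR is $xe^{rT}(1-\rho_k(\pi,T))$. □

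**Definition 2.2 (Optimal portfolio)** For $0\le c<1$ set
$$\pi_k(T,c)=\sup\{\pi\ge0\text{ admissible}:\ \rho_k(\pi,T)\ge1-c\}.\qquad\square$$

In all our markets $EX^\pi(T)=e^{\pi(b-r)T}$. Hence $\pi_k$ describes the maximum of expected wealth under the CaR bound $C=cxe^{rT}$, and short positions are irrelevant. From $\rho_1\le\rho_2\le\rho_0$ we get $\pi_1\le\pi_2\le\pi_0$.

The figures in [6] keep $C$ fixed as $T$ varies, whereas our monotonicity statements keep $c$ fixed. The two conventions agree for $r=0$. Theorems 3.5 and 3.7 are uniform in small $c$ and so cover both.

We use two standard facts. First, for integrable $V$ and $0<a_0<1$,
$$\int_0^{a_0}q_a(V)\,da=\max_{\ell\in\mathbb R}\{a_0\ell-E(\ell-V)^+\},\tag{2.1}$$
with the maximum attained at $\ell=q_{a_0}(V)$; see [9]. The left side is therefore monotone, superadditive and 1-Lipschitz in $L^1$. It does not decrease when $V$ is replaced by a conditional expectation.

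Second, suppose that $V_j\to V$ in law and that $a\mapsto q_a(V)$ is continuous at $\alpha$. Then
$$\rho_k(e^{V_j})\to\rho_k(e^V),\qquad k=0,1,2,\tag{2.2}$$
by convergence of quantile functions and bounded convergence.

The following elementary proposition records the shapes seen in [6].

**Proposition 2.3** *In the Black-Scholes market let $k\in\{0,1\}$. Then $\ln\rho_k(\pi,T)$ is convex in $T$, the optimal portfolio $\pi_k(T,c)$ is quasi-convex in $T$, and $\sqrt T\,\pi_k(T,c)$ is nondecreasing.*

**Proof** Let $\Phi$ be the standard normal distribution function, $z=-\Phi^{-1}(\alpha)>0$ and $y=\pi\sigma\sqrt T$. By [6, Definition 2.1 and Proposition 2.3], $\ln\rho_k=\pi(b-r)T-G_k(y)$, where
$$G_0(y)=zy+y^2/2,\qquad G_1(y)=-\ln(\Phi(-z-y)/\alpha).$$
Convexity follows if $G_k'(y)/y$ decreases. This is clear for $k=0$. For $k=1$ it follows from
$$\frac{y}{G_1'(y)}=\frac{y}{z+y}\int_0^\infty\exp\Big\{-t-\frac{t^2}{2(z+y)^2}\Big\}\,dt .$$
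By convexity, a portfolio that is feasible at the middle one of three horizons is feasible at one of the other two. This gives quasi-convexity. Finally, $\ln\rho_k$ is nondecreasing in $T$ when $y$ is held fixed. □

## 3 The time horizon and price processes with jumps

From now on a *market* is a model of the form used in [6, Section 3.1]:
$$\frac{dP(t)}{P(t-)}=b\,dt+\sigma\,dW(t)+\sum_{i=1}^n\beta_i\,(dN_i(t)-\lambda_i\,dt).$$
Here $b>r$, $\sigma>0$, $n<\infty$ and $\beta_i>-1$. The $N_i$ are Poisson processes with intensities $\lambda_i$, independent of each other and of $W$. The market has *downward jumps* if all $\beta_i<0$. A portfolio is admissible if $1+\pi\beta_i>0$ for all $i$. With $m=b-r-\sum_i\lambda_i\beta_i$,
$$X^\pi(T)=\exp\{(\pi m-\pi^2\sigma^2/2)T+\pi\sigma W(T)\}\prod_{i=1}^n(1+\pi\beta_i)^{N_i(T)}.\tag{3.1}$$

### 3.1 Perturbations of a stable process

We start from a stable process whose $\alpha$-quantile is zero at all times. After a small perturbation, the quantile is determined to leading order by the perturbation alone, and we show that this leading term can be prescribed. In this subsection $\pi$ denotes the circle constant.

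Set
$$\gamma=\frac1{1-\alpha}\in(1,2),\qquad \vartheta=\frac{\gamma-1}2,\qquad \nu(y)=\frac{y^{-1-\gamma}}{\Gamma(-\gamma)},\quad y>0 .$$
A Lévy process $Z$ has *exponent* $\Psi$ if $Ee^{iuZ(t)}=e^{t\Psi(u)}$ for $u>0$. We need the Gamma integrals
$$\int_0^\infty(e^{-iuy}-1+iuy)\,y^{-1-s}dy=\Gamma(-s)(iu)^s,\qquad 1<\operatorname{Re}s<2,\tag{3.2}$$
$$\int_0^\infty(iu)^se^{t(iu)^\gamma}\frac{du}u=\frac1\gamma\,\Gamma(s/\gamma)\,t^{-s/\gamma}e^{i\pi s/\gamma},\qquad \operatorname{Re}s>0.\tag{3.3}$$
For $0<s<1$, formula (3.2) holds with the term $iuy$ omitted.

The centred process $S$ with jumps $-y$ at rate $\nu(y)dy$ has exponent $(iu)^\gamma$. It is classical that $P(S(t)>0)=1/\gamma$; see [12]. Thus $P(S(t)\le0)=\alpha$ for all $t>0$. By (3.3) with $s=1$, the density of $S(t)$ at zero is
$$f_t=\frac{t^{-1/\gamma}}{\gamma\,\Gamma(\alpha)} .$$

For $\chi:(0,\infty)\to\mathbb C$ define
$$\|\chi\|=\sup_{u>0}\frac{|\chi(u)|}{u^\vartheta+u^2},\qquad \mathcal L\chi(t)=\frac{t}{\pi f_t}\int_0^\infty\operatorname{Im}\big(\chi(u)e^{t(iu)^\gamma}\big)\frac{du}u .$$
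The operator $\mathcal L$ is real-linear, and $\mathcal L\chi=O(\|\chi\|)$ on $I$.

**Lemma 3.1** *Let $Z$ have exponent $\Psi(u)=(iu)^\gamma+\chi(u)$, and suppose that for some $\kappa>0$*
$$\operatorname{Re}\Psi(u)\le-\kappa u^\gamma,\qquad u\ge1.\tag{3.4}$$
*For $t\in I$ and sufficiently small $\|\chi\|$, the variable $Z(t)$ has a density $f_t^Z$, and*
$$f_t^Z(y)=f_t+O(|y|+\|\chi\|),\qquad q_\alpha(Z(t))=\mathcal L\chi(t)+O(\|\chi\|^2).$$
*The constants depend only on $\alpha$, $I$ and $\kappa$. The quantile function of $Z(t)$ is continuous at $\alpha$.*

**Proof** For $0\le\theta\le1$ and $t\in I$ we have $|e^{t((iu)^\gamma+\theta\chi(u))}|\le Ke^{-\kappa'u^\gamma}$ with constants $K,\kappa'>0$. Fourier inversion and the mean value theorem give the density estimate.

The inversion formula [8] states that
$$P(Z(t)\le0)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{t\Psi(u)}\big)\frac{du}u .$$
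Expanding to first order in $\chi$ gives $\alpha-f_t\mathcal L\chi(t)+O(\|\chi\|^2)$. The remainder is integrable at zero because $\vartheta>0$. Together with the density estimate this yields
$$P(Z(t)\le y)=\alpha+f_t\,(y-\mathcal L\chi(t))+O(y^2+\|\chi\|^2).$$
This locates the quantile. The density is positive near it, which proves the last assertion. □

By (3.3) and the reflection formula, for $\zeta\in\mathbb C$ and $\operatorname{Re}s>0$,
$$\mathcal L\big[\zeta(iu)^s+\bar\zeta(iu)^{\bar s}\big](t)=2\,\Gamma(\alpha)\operatorname{Re}\frac{\zeta\,t^{1+(1-s)/\gamma}}{\Gamma(1-s/\gamma)} .\tag{3.5}$$

For a bounded real function $\xi$ put
$$\chi_\xi(u)=\int_0^\infty(e^{-iuy}-1+iuy)\,\xi(y)\nu(y)\,dy .$$
Then $\|\chi_\xi\|=O(\sup|\xi|)$. If $|\xi|\le1/2$, then $(iu)^\gamma+\chi_\xi$ is the exponent of the centred process with jump density $(1+\xi)\nu$. It satisfies (3.4) with $\kappa$ depending only on $\alpha$. We take $\xi$ periodic in $\ln y$, as for Lévy's semistable laws [10, Sections 13–14].

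**Lemma 3.2** *For every real $g\in C^\infty(I)$ there are real trigonometric polynomials $\xi_{g,d}$ in $\ln y$ such that, as $d\to\infty$,*
$$\sup|\xi_{g,d}|\le e^{O(d)},\qquad \sup_I|\mathcal L\chi_{\xi_{g,d}}-g|=O(d^{-2}).$$

**Proof** Let $\xi(y)=\operatorname{Re}(\zeta y^{i\gamma\omega})$ with $\omega>0$. Apply (3.2) and (3.5) with $s=\gamma(1-i\omega)$. This gives
$$\mathcal L\chi_\xi(t)=t^{1/\gamma}\operatorname{Re}\big(\zeta M(\omega)t^{i\omega}\big),\qquad M(\omega)=\frac{\Gamma(\alpha)\,\Gamma(-\gamma+i\gamma\omega)}{\Gamma(-\gamma)\,\Gamma(i\omega)}\ne0 .$$
By Stirling's formula, $|M(\omega)|^{-1}\le e^{O(\omega)}$ as $\omega\to\infty$.

Extend $\tau\mapsto e^{-\tau/\gamma}g(e^\tau)$ from $\ln I$ to a smooth periodic function with mean zero, using a period longer than that interval. Its Fourier series has the form $\sum_{j\ge1}\operatorname{Re}(g_je^{ij\omega_1\tau})$ with $g_j=O(j^{-3})$. Take
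$$\xi_{g,d}(y)=\sum_{j=1}^d\operatorname{Re}\big(g_jM(j\omega_1)^{-1}y^{i\gamma j\omega_1}\big).\qquad\square$$

To return to finitely many jump sizes, we use the *$j$-th discretization* of a jump density. Restrict the density to $[1/j,j]$, divide this range into intervals of length at most $j^{-2}$, and move the mass of each interval to its left endpoint.

### 3.2 The pure stock portfolio

**Theorem 3.3** *Fix $k\in\{0,1,2\}$, $r\in\mathbb R$ and $\sigma>0$. Let $h:I\to(0,\infty)$ be continuous, let $t_1,\dots,t_L\in I$ be distinct, and let $\varepsilon>0$. There is a market with these values of $r$ and $\sigma$, and with downward jumps, such that*
$$\sup_{T\in I}|\ln\rho_k(1,T)-\ln h(T)|\le\varepsilon\qquad\text{and}\qquad\rho_k(1,t_l)=h(t_l),\quad l=1,\dots,L .$$

**Proof** *Step 1: expansion.* Let $\Lambda$ be large and $\sup|\xi|\le\Lambda^{-2/3}$. Let $Z$ have exponent
$$(iu)^\gamma+\chi_\xi(u)-\frac{\sigma^2u^2}{2\Lambda^2}.$$
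We use $\Lambda Z$ as the discounted log-price. Its Brownian part is $\sigma W$.

By Lemma 3.1, $q=q_\alpha(Z(t))$ satisfies $\Lambda q=\Lambda\mathcal L\chi_\xi(t)+O(\Lambda^{-1/3})$. For $k=1,2$ the same lemma gives
$$\rho_k(e^{\Lambda Z(t)})^k=\frac{e^{k\Lambda q}}\alpha\int_0^\infty e^{-k\Lambda y}f_t^Z(q-y)\,dy=e^{k\Lambda q}\,\frac{f_t+o(1)}{\alpha k\Lambda}.$$
Put $A_0=a_0=0$. For $k=1,2$ put $A_k(t)=k^{-1}\ln(f_t/(\alpha k))$ and $a_k=1/k$. Then, uniformly in $t\in I$ and in $\xi$,
$$\ln\rho_k(e^{\Lambda Z(t)})=\Lambda\mathcal L\chi_\xi(t)+A_k(t)-a_k\ln\Lambda+o(1).\tag{3.6}$$

*Step 2: choice of the perturbation.* Choose a smooth $g$ within $\varepsilon/4$ of $\ln h-A_k$. Choose smooth functions $\phi_l:I\to[0,1]$ with disjoint supports and $\phi_l(t_l)=1$. For $z$ in the cube $\mathcal C=[-\varepsilon/2,\varepsilon/2]^L$ set
$$\xi^z=\frac1\Lambda\Big(\xi_{g,d}+a_k(\ln\Lambda)\,\xi_{1,d}+\sum_lz_l\,\xi_{\phi_l,d}\Big),\qquad d=\lceil(\ln\Lambda)^{2/3}\rceil .$$
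Here $\xi_{1,d}$ belongs to the constant function 1. We have $\sup|\xi^z|\le\Lambda^{-1+o(1)}$ and $d^{-2}\ln\Lambda\to0$. By Lemma 3.2 and (3.6), the error
$$\Delta(z,t)=\ln\rho_k(e^{\Lambda Z(t)})-\ln h(t)-\sum_lz_l\phi_l(t)$$
satisfies $|\Delta|\le\varepsilon/3$ on $\mathcal C\times I$ for large $\Lambda$. Fix such a $\Lambda$.

*Step 3: finitely many jump sizes.* Replace $(1+\xi^z)\nu$ by its $j$-th discretization, keeping the Brownian part and the mean zero. By dominated convergence, the characteristic functions at time $t$ converge as $j\to\infty$, along every convergent sequence of pairs $(z,t)$. By (2.2) and compactness, the errors converge uniformly. Fix $j$ so large that the new error, again called $\Delta$, satisfies $|\Delta|\le\varepsilon/2$.

If the $y_i$ are the atoms of the discretization, then $e^{\Lambda Z}$ has the form (3.1) with $\pi=1$ and $\beta_i=e^{-\Lambda y_i}-1\in(-1,0)$. Since $Z$ is centred, Jensen's inequality gives $b>r$.

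*Step 4: interpolation.* The intensities and the drift depend continuously on $z$. The log-price has an everywhere positive density, so $\Delta$ is continuous in $z$ by (2.2). By Brouwer's theorem, the map $z\mapsto(-\Delta(z,t_l))_{l\le L}$ has a fixed point in $\mathcal C$. The corresponding market has both required properties. □

**Example 3.4** Take $k=0$ and $t_l=l$. Then any real numbers $x_1,\dots,x_L$ are the $\alpha$-quantiles of the first $L$ partial sums of some i.i.d. sequence. In particular, the Value-at-Risk of i.i.d. log-returns over $1,\dots,9$ days places no restriction on the ten-day value.

For each $k$, a function $h$ that oscillates around 1 makes the CaR of the stock take any prescribed signs at finitely many horizons. By Proposition 2.3, the quantile and shortfall CaR change sign at most once in the Black-Scholes market. □

### 3.3 Optimal portfolios for the quantile

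The preceding construction uses very large losses. For the optimal portfolio, small jumps suffice, but we must control all portfolios at once.

**Theorem 3.5** *Let $h:I\to\mathbb R$ be continuous and $\varepsilon>0$. There are a market with all $\beta_i\in[-\varepsilon,0)$ and a number $c_0>0$ such that*
$$|\pi_0(T,c)-h(T)^+|\le\varepsilon,\qquad T\in I,\quad 0\le c\le c_0 .$$
*Moreover, $\pi_0(T,0)=0$ whenever $h(T)\le-\varepsilon$. The parameters $b$ and $\sigma$ are chosen as part of the construction.*

**Proof** *Step 1: the returns.* Put
$$H=\max|h|+\varepsilon,\qquad\delta=\min\Big\{\varepsilon,\frac12,\frac1{2H}\Big\},\qquad B=\frac{\gamma(\gamma-1)\Gamma(\alpha)}{2\,\Gamma(1-\alpha)}>0 .$$
By Lemma 3.2 there is a trigonometric polynomial $\xi$ in $\ln y$ such that $\mathcal L\chi_\xi(t)/(Bt^{2/\gamma})$ is within $\varepsilon/4$ of $h(t)$ on $I$. Both $\xi(y)$ and $y\xi'(y)$ are bounded.

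For small $\eta>0$ let $\nu_\eta=(1+\eta\xi)\nu$ and $R=\delta/\eta$. Take the centred process with jump density $\nu_\eta$, and delete its jumps of size greater than $R$. The resulting process $Y$ has positive mean and exponent
$$\Psi_Y(u)=(iu)^\gamma+\eta\chi_\xi(u)-\int_R^\infty(e^{-iuy}-1)\nu_\eta(y)\,dy .$$
As a function of $u$,
$$\|e^{-iuy}-e^{-iuy'}\|\le2\min\{|y-y'|,\,|y-y'|^\vartheta\}.\tag{3.7}$$
Hence the last integral has norm $O(R^{\vartheta-\gamma})=o(\eta)$.

Let $\eta Y$ be the discounted return process of the stock. For $0<\pi\le H$ write $p=\pi\eta$ and $Z^p=p^{-1}\ln X^\pi$, and put $Z^0=Y$. The process $Z^p$ arises from $Y$ by replacing each jump $-y$ with $-w_p(y)$, where
$$w_p(y)=-p^{-1}\ln(1-py).$$
Since $py\le1/2$, we have $y\le w_p(y)\le2y$. The exponent of $Z^p$ is $\Psi_Y+J_p$, with
$$J_p(u)=\int_0^R\big(e^{-iuw_p(y)}-e^{-iuy}\big)\nu_\eta(y)\,dy .$$
For $u\ge1$ and $y\le1/(2u)$ we have $1-\cos(uw_p(y))\ge u^2y^2/3$. Thus (3.4) holds uniformly in $p$ and small $\eta$.

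*Step 2: dependence on the portfolio.* Direct differentiation gives $\partial_pw_p=k_p\,\partial_yw_p$, where
$$k_p(y)=\frac{py+(1-py)\ln(1-py)}{p^2}=y^2\sum_{j\ge0}\frac{(py)^j}{(j+1)(j+2)} .$$
Integration by parts yields
$$\partial_pJ_p(u)=(k_p\nu_\eta)(R)\big(e^{-iuw_p(R)}-1\big)-\int_0^R(k_p\nu_\eta)'(y)\big(e^{-iuw_p(y)}-1\big)\,dy .$$
The boundary term at zero vanishes because $\gamma<2$. The term at $R$ has norm $O(R^{1-\gamma+\vartheta})=o(1)$.

On $(0,R]$ we have $(k_p\nu_\eta)'(y)=O(y^{-\gamma})$ uniformly. For fixed $y$, as $\eta\to0$ and uniformly in $p\le H\eta$,
$$(k_p\nu_\eta)'(y)\to\frac{1-\gamma}{2\Gamma(-\gamma)}\,y^{-\gamma},\qquad w_p(y)\to y .$$
The function $y^{-\gamma}\min\{y,y^\vartheta\}$ is integrable. So (3.7), dominated convergence and the version of (3.2) for $s=\gamma-1$ give
$$\partial_pJ_p\to-\tfrac12\gamma(\gamma-1)(iu)^{\gamma-1}$$
in the norm $\|\cdot\|$, uniformly in $p\le H\eta$. Since $J_0=0$, the exponent of $Z^p$ is
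$$(iu)^\gamma+\eta\Big(\chi_\xi-\tfrac12\pi\gamma(\gamma-1)(iu)^{\gamma-1}\Big)+o(\eta),$$
with the remainder measured in that norm. Lemma 3.1 and (3.5), with $s=\gamma-1$, now give
$$q_\alpha(Z^p(T))=\eta BT^{2/\gamma}\big(h(T)-\pi+\Delta(\pi,T)\big).\tag{3.8}$$
Here $|\Delta|\le\varepsilon/3$ on $[0,H]\times I$ if $\eta$ is small. Fix such an $\eta$.

*Step 3: finitely many jump sizes.* Replace the jump density of $Y$ by its $j$-th discretization $\nu_j$, keep the mean, and add $W/j$. This gives a market with $b>r$ and $\beta_i\in[-\delta,0)$. In that market $Z^p$ has exponent
$$iu\,EY(1)-\frac{u^2+iup}{2j^2}+\int\big(e^{-iuw_p(y)}-1+iuy\big)\nu_j(dy).$$
This converges to the previous exponent along every convergent sequence of values $p\in[0,H\eta]$. By (2.2) and compactness, (3.8) remains true with $|\Delta|\le\varepsilon/2$ for large $j$.

*Step 4: the optimum.* We have $\ln\rho_0(\pi,T)=p\,q_\alpha(Z^p(T))$. If $h(T)>\varepsilon$, then (3.8) shows that $\pi=h(T)-\varepsilon$ is feasible for every $c\ge0$.

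By (3.1), $\pi^{-1}\ln X^\pi(T)$ is pathwise nonincreasing over the whole admissible range of $\pi$. Applying (3.8) at $h(T)^++\varepsilon$, we find that every admissible $\pi\ge h(T)^++\varepsilon$ satisfies
$$\ln\rho_0(\pi,T)\le-\tfrac12\varepsilon^2\eta^2BT_0^{2/\gamma}.$$
Choose $c_0>0$ so that $\ln(1-c_0)$ exceeds the right side. This proves the first assertion.

If $h(T)\le-\varepsilon$, then $q_\alpha(Z^0(T))<0$. The same monotonicity gives $\rho_0(\pi,T)<1$ for all admissible $\pi>0$. □

### 3.4 Optimal portfolios for the expected shortfall

Although the expected shortfall of a fixed portfolio can follow any curve, the optimal portfolio cannot. The proof uses the familiar device of conditioning on terminal values, which was applied to payoffs in Lévy markets in [11].

**Proposition 3.6** *In every market and for every fixed $c\in[0,1)$, the function $T\mapsto T\pi_1(T,c)$ is nondecreasing.*

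**Proof** Let $T<T'$ and $\theta=T/T'$. Condition on $W(T')$ and all $N_i(T')$. Then $W(T)$ is normal with mean $\theta W(T')$ and variance $(1-\theta)T$. The $N_i(T)$ are binomial with parameters $N_i(T')$ and $\theta$, and all these variables are conditionally independent. By (3.1), the conditional expectation of $X^\pi(T)$ is $X^{\theta\pi}(T')$. Now (2.1) gives $\rho_1(\theta\pi,T')\ge\rho_1(\pi,T)$, and $\theta\pi$ is admissible whenever $\pi$ is. □

In particular, once some $\pi>0$ has nonpositive shortfall CaR, such a portfolio exists at all longer horizons. In this sense the single critical horizon of [6, Proposition 2.6] survives jumps. By Theorem 3.5, the corresponding statement for the quantile is false.

We next prove a converse.

**Theorem 3.7** *Let $v:(0,\infty)\to(0,\infty)$ be nondecreasing. There are a market with downward jumps and a number $c_0>0$ such that*
$$v(T)\le T\pi_1(T,c)\le8\,v(8T),\qquad T\in I,\quad0\le c\le c_0 .$$
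*The parameters $b$ and $\sigma$ are chosen as part of the construction.*

**Proof** *Step 1: the market.* We first allow $\sigma=0$. Let $t_j=2^jT_0$, and choose $J$ with $t_J\le T_1<t_{J+1}$. Define $w_0,\dots,w_J\ge0$ by
$$w_0+\dots+w_j=7.8\,v(t_{j+1}).$$
Put $A=\alpha(1-\alpha)/2$. For small $\eta>0$ introduce jumps with
$$\lambda_j=2\alpha/t_j,\qquad\beta_j=-A\eta^2w_j/\lambda_j,\qquad j=0,\dots,J,$$
omitting those with $w_j=0$. Add a rare jump of size $\beta_*=-\sqrt\eta$. Choose its intensity $\lambda_*$ so that the sum of $\lambda|\beta|$ over all jump types is $\alpha\eta$. Then $\lambda_*\sim\alpha\sqrt\eta$. Finally take $m=\eta$, so that $b-r=(1-\alpha)\eta>0$.

Write $s=\eta\pi T$ and $X^\pi(T)=e^s(1-D)$. Then $0\le D<1$ and $ED=1-e^{-\alpha s}$. Put $\tau(V)=\int_0^{1-\alpha}q_a(V)\,da$. The upper $\alpha$-tail of $D$ has mean $(ED-\tau(D))/\alpha$, and therefore
$$\rho_1(\pi,T)-1=\frac{e^s}\alpha\big(\tau(D)-\psi(s)\big),\qquad\psi(s)=1-e^{-\alpha s}-\alpha(1-e^{-s}).\tag{3.9}$$
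Admissibility forces $s\le\sqrt\eta\,T_1$. Hence, uniformly over admissible $\pi$ and $T\in I$,
$$\psi(s)=(1+o(1))\,A\eta^2(\pi T)^2,\qquad\eta\to0.\tag{3.10}$$
In what follows, $i$ is the index with $t_i\le T<t_{i+1}$.

*Step 2: large portfolios are infeasible.* Let $F$ be the event that the rare jump, or a jump of some type $j\ge i+3$, occurs by time $T$. Since $\lambda_{i+3}T<\alpha/2$ when that type exists, summing the finite geometric series gives
$$P(F)\le\alpha(1-2^{-J})+\lambda_*T_1\le\alpha$$
for small $\eta$. By (2.1),
$$\tau(D)=\max_{\ell\ge0}\{E\min(D,\ell)-\alpha\ell\}\le E(D\,1_{F^c}).$$
Outside $F$ we have $D\le\pi\sum_{j\le i+2}|\beta_j|N_j(T)$. Since $t_{i+3}\le8T$, it follows that
$$\tau(D)\le7.8\,A\eta^2\,\pi T\,v(8T).$$
For small $\eta$, (3.9) and (3.10) show that all admissible $\pi\ge8v(8T)/T$ satisfy
$$\rho_1(\pi,T)\le1-0.01\,A\eta^2v(T_0)^2.\tag{3.11}$$

*Step 3: the portfolio $v(T)/T$ is feasible.* If $N$ is Poisson with mean $\mu$, then $\tau(N)/\mu$ is nondecreasing in $\mu$. This follows from (2.1) and the binomial conditioning used in Proposition 3.6. Taking $\ell=1$ gives $\tau(N)\ge1-e^{-\mu}-\alpha$. For $\mu\ge2\alpha$ we obtain
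$$\frac{\tau(N)}\mu\ge\frac{1-e^{-2\alpha}}{2\alpha}-\frac12\ge\frac12-\frac1e>0.132 .$$

Take $\pi=v(T)/T$, which is admissible for all $T\in I$ when $\eta$ is small. Put $V=\pi\sum_{j\le i}|\beta_j|N_j(T)$. Then $D\ge1-e^{-V}\ge V-V^2/2$ and $EV^2=O(\eta^4)$. Each $j\le i$ has $\lambda_jT\ge2\alpha$. Monotonicity, superadditivity and the Lipschitz property of $\tau$ give
$$\tau(D)\ge0.132\cdot7.8\,A\eta^2\,\pi T\,v(t_{i+1})-O(\eta^4)\ge1.02\,A\eta^2v(T)^2$$
for small $\eta$. By (3.9) and (3.10),
$$\rho_1(v(T)/T,T)\ge1+0.01\,A\eta^2v(T_0)^2.\tag{3.12}$$

*Step 4: positive volatility.* Fix $\eta$ so that (3.11) and (3.12) hold throughout $I$. The admissible portfolios form a bounded set. Adding volatility $\sigma$ therefore changes $X^\pi(T)$ in $L^1$ by an amount that tends to zero with $\sigma$, uniformly in $\pi$ and $T\in I$. By (2.1), both inequalities survive with half their margins for small $\sigma>0$. Choose $c_0$ smaller than the remaining margin. □

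**Example 3.8** (a) Let $R>128$ and $v(T)=R^j$ for $R^j\le T<R^{j+1}$. At the following horizons, as far as they lie in $I$, Theorem 3.7 gives
$$\pi_1(R^j,c)\ge1,\qquad\pi_1(R^{j+1}/16,c)\le128/R .$$
So the optimal portfolio can fall and rise by arbitrarily large factors, arbitrarily often. Taking $v$ constant on a long interval shows that $T$ cannot be replaced by $T^\theta$ with $\theta<1$ in Proposition 3.6. Without jumps, $\theta=1/2$ works.

(b) Proposition 3.6 fails for the semi-standard deviation. Take one jump size $\beta=-1/2$, with $\lambda=-\ln(1-\alpha)<1.4\alpha$ and $m=1/2$. Then $b>r$. For $\sigma=0$ and $\pi=2p$ we have $X^\pi(T)=e^{pT}(1-p)^{N(T)}$. Hence
$$\rho_2(3/2,\,0.05)^2\ge e^{0.075}(1-0.07)>1,\qquad\rho_2(2p,1)\le e^p(1-p)\le1-p^2/2 .$$
By (2.1) applied to $X^2$, these values change uniformly little for small $\sigma>0$. Thus $\pi_2(0.05,0)\ge3/2$ for small $\sigma$, while $\pi_2(1,0)\to0$ as $\sigma\to0$. □

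We have not determined the best constants in Theorem 3.7, nor the full class of possible curves $\pi_2$.

### 3.5 Estimates for a fixed risk bound

For a market with downward jumps put
$$\bar\sigma^2=\sigma^2+\sum_i\lambda_i\beta_i^2,\qquad U(T)=\min\Big\{\frac1{\max_i|\beta_i|},\ \frac1{\bar\sigma\sqrt T}+\frac{b-r}{\bar\sigma^2}\Big\}.$$
The next result is a counterpart, for such markets, of the Black-Scholes estimates in [6, Proposition 2.7].

**Proposition 3.9** *In every market with downward jumps, for $T>0$ and $0<c\le1/2$,*
$$\frac{\alpha c}3\,U(T)\le\pi_1(T,c)\le\pi_2(T,c)\le\pi_0(T,c)\le5\,U(T).$$

**Proof** Write $y=\pi\bar\sigma\sqrt T$ and $\theta=(b-r)\sqrt T/\bar\sigma$.

For the lower bound take $\pi=\delta U(T)$ with $\delta=\alpha c/3\le1/12$. Then $y\le\delta(1+\theta)$ and $|\pi\beta_i|\le1/2$. On $[-1/2,0]$ we have $\ln(1+z)\ge z-z^2$ and $|\ln(1+z)|\le2|z|$. So $\ln X^\pi(T)$ has mean at least $\theta y-y^2$ and standard deviation at most $2y$. The inequalities of Jensen and Cauchy–Schwarz give
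$$\ln\rho_1\ge\theta y-y^2-\frac{2y}{\sqrt\alpha}\ge\frac{1-\delta}\delta\,y^2-\frac{3y}{\sqrt\alpha}\ge-\frac{9\delta}{4\alpha(1-\delta)}\ge-c\ge\ln(1-c).$$

For the upper bound use $\ln(1+z)\le z-z^2/2$ on $(-1,0]$. For every admissible $\pi$, this bounds $\ln X^\pi(T)$ above by a variable with mean $\theta y-y^2/2$ and standard deviation at most $3y/2$. A median lies within one standard deviation of the mean, and $\alpha<1/2$. Feasibility for $\rho_0$ therefore implies
$$\theta y-y^2/2+3y/2\ge-\ln2 .$$
Hence $y\le2\theta+3+\sqrt{2\ln2}\le5(1+\theta)$. Admissibility also gives $\pi<1/\max_i|\beta_i|$. □

**Corollary 3.10** *In every market with downward jumps, for $k=0,1,2$, $T<T'$ and $0<c\le1/2$,*
$$\frac{\alpha c}{15}\sqrt{\frac T{T'}}\le\frac{\pi_k(T',c)}{\pi_k(T,c)}\le\frac{15}{\alpha c}.$$
*Consequently $c_0$ in Theorems 3.5 and 3.7 cannot be chosen independently of the target function.*

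**Proof** The function $U$ is nonincreasing and $\sqrt T\,U(T)$ is nondecreasing, so the inequalities follow from Proposition 3.9. For any fixed $c>0$, a target that rises by a sufficiently large factor contradicts the upper inequality. In the case of Theorem 3.7, take an interval with $T_1>8T_0$. □
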